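\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,parskip}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\sket}[1]{|#1\rangle\!\rangle}
\newcommand{\sip}[2]{\langle\!\langle #1|#2\rangle\!\rangle}
\newcommand{\opn}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\fro}[1]{\|#1\|_{\overline 2}}
\newcommand{\xC}{\xi_{\mathrm{Cliff}}}
\newcommand{\xS}{\xi_{\mathrm{Stab}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EPR}{\mathsf{EPR}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}

\title{Low Choi stabilizer extent does not imply closeness\\ to a unitary of low Clifford extent}
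\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Clifford extent of a unitary and the stabilizer extent of its Choi state are two measures under which quantum dynamics can be learned efficiently. Dutt, Jacobs, Jeang, Mehraban and Podolskii separated them exponentially, with a unitary that is exponentially close to the identity in normalized Frobenius norm. They asked whether the two measures become polynomially related once a constant error is allowed. We show that they do not when the approximant is required to be a unitary or, more generally, a contraction. We construct explicit unitaries whose Choi states have stabilizer extent at most $\xi$, such that every contraction having constant overlap with them has Clifford extent $2^{\Omega(\xi^{2/9}/\log\xi)}$. We also find the optimal exponent for converting one measure into the other. A unitary with Choi stabilizer extent $\xi$ is within normalized Frobenius distance $\delta$ of a contraction of Clifford extent $2^{(\xi/\delta)^{1+o(1)}}$, for any number of qubits, and one layer of multi-controlled $Z$ gates with $\xi\le 3$ requires $2^{\Omega(1/(\delta\log(1/\delta)))}$. As a consequence, a nearly unitary sum of Cliffords cannot in general be rounded to a unitary without a stretched-exponential increase in extent. Our lower bounds need the restriction on the operator norm of the approximant, and we leave the question for unrestricted approximants open.
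\end{abstract}

\setcounter{tocdepth}{2}
{\small\tableofcontents}

\section{Introduction}
A quantum process that is a linear combination of Clifford unitaries with small coefficients keeps some of the tractability of the Clifford group. The smallest possible $\ell_1$ norm of the coefficients is called the Clifford extent, and it governs the cost of sum-over-Cliffords simulation~\cite{BBC19}. Dutt, Jacobs, Jeang, Mehraban and Podolskii~\cite{DJJ26} showed that it also governs learning: unitaries and Hamiltonians of bounded Clifford extent admit quasipolynomial-time tomography. The running time has since been made polynomial~\cite{ADGG26}.

These algorithms work with the Choi state of the process, which suggests a second measure. One can decompose the Choi state over all stabilizer states, including those that are not maximally entangled and hence do not come from a Clifford unitary. A bound on this stabilizer extent also suffices for tomography~\cite{AD26,ADGG26}. For fidelities, the two viewpoints are equivalent up to a polynomial~\cite{HBD26}. For extents, \cite[Theorem~B.1]{DJJ26} gives an $n$-qubit unitary with Choi stabilizer extent at most $3$ and Clifford extent $\Omega(2^{n/4}/n)$. That unitary, however, is within $2^{1-n/4}$ of the identity in the normalized Frobenius norm, which is the norm in which the learning guarantees are stated. The separation therefore disappears at the accuracies that an efficient learner works with, and~\cite[Section~1.3]{DJJ26} asks whether a polynomial relation holds for natural notions of approximation. We study the following form of this question.
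\begin{quote}
\centering\emph{If the Choi state of $U$ has small stabilizer extent, must $U$ be close to a unitary of small Clifford extent?}
\end{quote}

A second problem raised in~\cite{DJJ26} concerns the output of the tomography algorithm. It is a sum of Cliffords that is close to the unknown unitary but need not be unitary itself. The most direct way to make the algorithm proper would be to round this output.
\begin{quote}
\centering\emph{Can a nearly unitary sum of Cliffords be rounded to a unitary of comparable Clifford extent?}
\end{quote}
We answer both questions in the negative.

\subsection{Main results}
Let $\sket{X}=(X\otimes I)\ket{\EPR_n}$ be the Choi vector of an $n$-qubit operator $X$, and let $\fro{X}=\sqrt{\Tr(X^\dagger X)/2^n}$ be its length. As in~\cite{DJJ26}, the extents $\xC(X)$ and $\xS(\sket{X})$ are unsquared $\ell_1$ norms (Definition~\ref{def:extent}). A \emph{contraction} is an operator with $\opn{V}\le1$. For a unitary $U$ we define
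\begin{equation}\label{eq:approx}
\xC^{(\delta)}(U):=\min\big\{\xC(V)\;:\;\opn{V}\le 1,\ \fro{U-V}\le\delta\big\}.
\end{equation}
A lower bound on this quantity applies to every unitary approximant. The constraint $\opn V\le1$ also lets Frobenius-norm approximations be composed, giving $\xC^{(\delta+\delta')}(UU')\le\xC^{(\delta)}(U)\,\xC^{(\delta')}(U')$.

\paragraph{A separation at constant error.} Our first result is a unitary with a low-extent Choi state that is almost orthogonal to all contractions of low Clifford extent.

\begin{theorem}\label{thm:main}
Let $k\ge2$ be a power of two. There is an explicit Hermitian unitary $U$ on $k^2/2+2k\log k$ qubits with $\xS(\sket U)\le\xi:=2k^{3/2}$, such that for every $K\ge1$ and every contraction $V$ with $\xC(V)\le K$,
\[
|\sip UV|^2=O\!\left(\frac{(\log k\cdot\log(kK))^3}{k}\right).
\]
In particular, for every fixed $\delta<1$, we have $\xC^{(\delta)}(U)\ge 2^{\Omega(\xi^{2/9}/\log\xi)}$ as $k\to\infty$.
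\end{theorem}

The bound on the stabilizer extent holds with no error. So with the definition in Eq.~\eqref{eq:approx}, the inequality $\xC^{(\delta)}(U)\le\xS^{(\delta)}(\sket U)^C$ proposed in~\cite{DJJ26} fails for all constants $C$ and $\delta<1$, whichever approximants are allowed on its right-hand side. For polynomial $K$ the squared overlap is $\widetilde O(1/k)$, and a unitary of extent at most $k^2$ achieves $1/k$. The theorem also extends to approximating channels that use and then discard any number of ancillas (Corollary~\ref{cor:ancilla}).

\paragraph{The cost of conversion.} A stabilizer state that is $t$ ebits short of maximal entanglement can be expanded into Clifford Choi states at a cost of $2^{t/2}$, a fact used in both~\cite{DJJ26} and~\cite{SL26}. This gives $\xC(U)\le2^{n/2}\xS(\sket U)$. Our second result is a bound with no dependence on $n$, along with an example showing that its exponent is optimal.

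\begin{theorem}\label{thm:rate}
The following hold for the approximate extent in Eq.~\eqref{eq:approx}.
\begin{enumerate}[$(i)$]
\item Let $\xi\ge1$ and $\delta\in(0,1/2]$. Every unitary $U$ with $\xS(\sket U)\le\xi$ satisfies
\[
\log\xC^{(\delta)}(U)\le(\xi/\delta)^{1+o(1)},
\]
where the $o(1)$ depends only on $\xi/\delta$ and vanishes as $\xi/\delta\to\infty$.
\item For every sufficiently small $\delta>0$, there is an explicit diagonal unitary $U$ with $\xS(\sket U)\le3$ and
\[
\log\xC^{(\delta)}(U)=\Omega\!\left(\frac1{\delta\log(1/\delta)}\right).
\]
\end{enumerate}
\end{theorem}

Thus, for every constant $\xi\ge3$, the worst-case cost is $2^{(1/\delta)^{1\pm o(1)}}$. The approximant in $(i)$ is a contraction, and we do not claim that it is unitary.

\paragraph{Rounding to a unitary.} The construction behind Theorem~\ref{thm:main} also answers the second question, even for sums of Cliffords that are unitary up to any prescribed inverse-polynomial error.

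\begin{corollary}\label{cor:round}
For every integer $c\ge1$ there is an $a>0$ such that the following holds for arbitrarily large $L$. There are a unitary $U$ and an operator $A$ on at most $L$ qubits with
\[
\xC(A)\le L,\qquad\fro{U-A}\le L^{-c},
\]
such that every contraction $V$ with $\fro{V-A}\le1/2$ has $\xC(V)\ge2^{L^a}$.
\end{corollary}

So a tomography algorithm that tolerates inverse-polynomial Frobenius error in the promise of bounded Clifford extent cannot always output a unitary of polynomial or quasipolynomial extent, whatever its running time. By Theorem~\ref{thm:main}, the same is true under the promise of bounded Choi stabilizer extent. These statements do not exclude a proper learner under the exact promise $\xC(U)\le L$, or one whose output is a circuit of large extent. Corollary~\ref{cor:ham} gives a version for Hamiltonians.

\subsection{Technical overview}

\paragraph{\emph{Where can a robust separation come from?}} A stabilizer projector of relative rank $\mu$ has Clifford extent $1$, while its Choi vector has stabilizer extent $\sqrt\mu$. Corrections on rare inputs are therefore cheap in the second measure. They are also nearly invisible in the Frobenius norm, so an approximant would like to omit them. We arrange that omitting them makes the operator norm large, and that no cheap correction can replace them.

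\paragraph{From extent to degree.} We split the qubits into registers of $w$ qubits and view the diagonal blocks of an operator as a function of the register contents. For a Clifford, this function can have high degree. We show that after each register is resampled with probability $3/4$, it is \emph{uniformly} close to a function of low degree. The reason is that the Pauli spectrum of a Clifford is flat on an affine subspace. If the subspace is small, the noise damps the high-degree terms. If it is large, the noise removes most of it. A contraction of extent $K$ thus yields a bounded polynomial of degree about $w\log K$.

Theorem~\ref{thm:rate}$(ii)$ then follows from Markov's inequality, as in the lower bound for OR of Nisan and Szegedy~\cite{NS94}. Passing from degree to coefficient norms is a classical idea for sums of parities and for communication matrices~\cite{KP97,She11}, and low-degree approximation over $\mathbb F_2$ was used for stabilizer rank in~\cite{PSV22}.

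\paragraph{Reaching constant error.} For Theorem~\ref{thm:main} we need many rare events that together cover all inputs, and the result has to be exactly unitary. We use Tsirelson's map from real unit vectors to combinations of anticommuting observables~\cite{Tsi87}. For a string $x$ of $k$ symbols, in which the symbol $b$ occurs $m_b(x)$ times, our unitary applies $\sum_b\sqrt{m_b(x)/k}\,\gamma_b$ to a work register, where the $\gamma_b$ are anticommuting Paulis. Over an alphabet of size $k^2$, the inclusion--exclusion expansion of $\sqrt{m_b}$ converges quickly in stabilizer extent.

On a typical string the coefficient vector is $k^{-1/2}\sum_i\ket{x_i}$, the target state of the index erasure problem~\cite{AMRR11}. We show that a bounded polynomial correlating with this vector has degree $\Omega(k^{1/3})$. The tool is Zhandry's analysis of small-range distributions~\cite{Zha12}, and the exponent is the one known from the collision and set equality problems~\cite{AS04,Zha15}.

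\paragraph{The upper bound.} Dropping the stabilizer terms that are far from maximally entangled leaves an operator of polynomial Clifford extent, which may have a few very large singular values. We remove these with polynomial filters~\cite{GSLW19}. To reach degree $(\xi/\delta)^{1+o(1)}$, we add the terms in order of decreasing entanglement and filter after each batch. Later batches are more expensive to filter, but their filtered versions have smaller norm and are used fewer times. This kind of recursion over scales appears in Low's work on Hamiltonian simulation~\cite{Low19}.

\subsection{Open questions}
\begin{enumerate}
\item \emph{Unrestricted approximants:} Is there a polynomial relation if the constraint $\opn V\le1$ is removed from Eq.~\eqref{eq:approx}? Our examples do not decide this. The unitary of Theorem~\ref{thm:main} is within $k^{-1/2}$ of an operator of extent at most $k^{5/2}$ and operator norm $\sqrt k$ (Claim~\ref{claim:A}).
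\item \emph{The exponent at constant error:} For fixed $\delta$, the worst-case value of $\log\xC^{(\delta)}$ lies between $\xi^{2/9-o(1)}$ and $\xi^{1+o(1)}$. What is the correct power?
\item \emph{Rank:} Our bounds concern the size of the coefficients. Does every unitary of small Clifford extent have a nearby unitary that is a sum of few Cliffords? A proper learner that outputs such a sum would need this.
\end{enumerate}

\paragraph{Organization.} Section~\ref{sec:prelim} collects definitions and known facts. Section~\ref{sec:sep} reduces Clifford extent to degree and proves Theorem~\ref{thm:main}. Section~\ref{sec:rate} proves Theorem~\ref{thm:rate}. Section~\ref{sec:app} contains the applications to rounding, Hamiltonians and channels.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic definitions and notation}
\paragraph{Operators.} Logarithms are base $2$, and $[k]=\{1,\dots,k\}$. We write $\tau$ for the trace divided by the dimension. Then $\sip XY=\tau(X^\dagger Y)$, and $\tau|X|$ is the normalized trace norm. If $U$ is unitary and $\fro{U-V}\le\delta$, Cauchy--Schwarz gives
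\begin{equation}\label{eq:overlap}
|\sip UV|\ge1-\delta.
\end{equation}

\paragraph{Functions on strings.} Let $\Sigma=\mathbb F_2^w$ with $w\ge1$, and let $q=2^w$. Expectations over $\Sigma$ and $\Sigma^k$ are uniform unless we say otherwise. A scalar or vector-valued function on $\Sigma^k$ has a Fourier expansion $g(x)=\sum_{a\in\Sigma^k}\widehat g(a)(-1)^{a\cdot x}$. Let $|a|$ be the number of $i\in[k]$ with $a_i\ne0$. The \emph{degree} of $g$ is the largest $|a|$ with $\widehat g(a)\neq0$. We put $\|g\|_\infty=\max_x\|g(x)\|$, using the Euclidean norm on vectors.

For $S\subseteq[k]$, let $E_Sg$ be the function obtained by averaging $g$ over the symbols in positions $S$. The \emph{noise operator} is $T=\E_S\,E_S$, where $S$ contains each position independently with probability $3/4$. It satisfies $\|Tg\|_\infty\le\|g\|_\infty$ and $\widehat{Tg}(a)=4^{-|a|}\widehat g(a)$.

\subsection{Clifford and stabilizer extent}
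We allow Clifford unitaries and stabilizer states to carry arbitrary global phases.

\begin{definition}[Extent]\label{def:extent}
The Clifford extent $\xC(X)$ of an operator is the minimum of $\sum_i|c_i|$ over decompositions $X=\sum_ic_iC_i$ into Clifford unitaries. The stabilizer extent $\xS(\ket\psi)$ of a vector is the minimum of $\sum_i|c_i|$ over decompositions $\ket\psi=\sum_ic_i\ket{s_i}$ into stabilizer states.
\end{definition}

Both quantities are norms. The Clifford extent is submultiplicative, is invariant under adjoints, and satisfies $\opn X\le\xC(X)$. A stabilizer projector $\Pi$ is an average of signed Paulis, so $\xC(\Pi)\le1$. We need two standard structural facts.

\begin{fact}\label{fact:normal}
Every $2n$-qubit stabilizer state equals $\sket{\lambda C\Pi}$ for some $\lambda\ge1$, some Clifford $C$, and some stabilizer projector $\Pi$ with $\tau(\Pi)=\lambda^{-2}$.
\end{fact}
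\begin{proof}
By~\cite{FCY04}, the state is obtained by local Cliffords $C_A\otimes C_B$ from $n-t$ EPR pairs and $t$ copies of $\ket{00}$. It is therefore the Choi vector of $2^{t/2}C_A(I\otimes\proj{0^t})C_B^{\top}$. Take $\lambda=2^{t/2}$ and $C=C_AC_B^\top$.
\end{proof}

\begin{fact}\label{fact:flat}
Label the $n$-qubit Pauli strings by $\mathbb F_2^{2n}$ in the usual way. For a Clifford $C$, the function $Q\mapsto|\tau(QC)|$ is constant on an affine subspace and zero outside it.
\end{fact}
\begin{proof}
These numbers are the moduli of the amplitudes of the stabilizer state $\sket C$ in the Bell basis. A Clifford maps each Bell state $\sket Q$, up to phase, to the computational basis state with the same label. In that basis a stabilizer state has constant modulus on an affine subspace and vanishes elsewhere~\cite{DD03}.
\end{proof}

\subsection{Useful results on polynomials}

\begin{fact}[Markov's inequality]\label{fact:markov}
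A complex polynomial $f$ of degree at most $d$ satisfies $|f'(0)|\le2d^2\max_{z\in[0,1]}|f(z)|$.
\end{fact}

\begin{fact}[Sign polynomial~\cite{GSLW19}]\label{fact:sign}
For $\kappa\in(0,1)$ and $\eps\in(0,1/2)$ there is an odd real polynomial $\sigma$ of degree $O(\log(1/\eps)/\kappa)$ such that $|\sigma|\le1$ on $[-2,2]$ and $\sigma\ge1-\eps$ on $[\kappa,2]$.
\end{fact}

If a polynomial of degree $D$ is bounded by $1$ on $[-1,1]$, then the absolute values of its coefficients sum to $2^{O(D)}$. This follows by expanding it in Chebyshev polynomials.

The next fact is a form of an estimate of Zhandry~\cite{Zha12}. We include the interpolation argument for completeness.

\begin{fact}\label{fact:zhandry}
Let $p$ be a polynomial of degree at most $D$ such that $p(0)=0$ and $|p(1/r)|\le1$ for all positive integers $r$. Then $|p'(0)|\le\pi^2D^3/3$.
\end{fact}
\begin{proof}
Put $r_D=1$ and $r_j=\lceil r_{j+1}(j+1)^2/j^2\rceil$ for $j=D-1,\dots,1$. The sequence $j^2r_j$ is nonincreasing in $j$, and $j^2r_j\le\sum_{i=j}^Di^2\le D^3$. Monotonicity gives $|1-r_i/r_j|\ge|1-j^2/i^2|$ for $i\ne j$. Lagrange interpolation of $p(z)/z$ at the points $1/r_j$ now yields
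\[
|p'(0)|\le\sum_{j=1}^Dr_j\prod_{i\ne j}\Big|1-\frac{j^2}{i^2}\Big|^{-1}
=\sum_{j=1}^Dr_j\,\frac{2(D!)^2}{(D-j)!\,(D+j)!}\le2\sum_{j=1}^D\frac{D^3}{j^2}\le\frac{\pi^2D^3}3.\qedhere
\]
\end{proof}

\section{A separation at constant error}\label{sec:sep}
This section proves Theorem~\ref{thm:main}. We first relate Clifford extent to degree, then define the unitary, and then bound its overlap with contractions of low extent.

\subsection{From Clifford extent to degree}
Consider $k$ data registers of $w$ qubits each, with basis $\{\ket x:x\in\Sigma^k\}$, and a work register that may be empty. For an operator $V$ on the whole system, let $V(x)=(\bra x\otimes I)V(\ket x\otimes I)$. For a Pauli string $P$ on the work register, let $V_P(x)=\tau(PV(x))$. Parseval's identity gives
\begin{equation}\label{eq:parseval}
\sum_P|V_P(x)|^2=\fro{V(x)}^2\le\opn V^2\qquad\text{for every }x\in\Sigma^k.
\end{equation}

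\begin{lemma}\label{lem:degree}
For every operator $V$, Pauli string $P$ and integer $d\ge1$, there is a function $h:\Sigma^k\to\mathbb C$ of degree at most $d$ such that
\[
\|TV_P-h\|_\infty\le\xC(V)\cdot2^{-d/(3w)}.
\]
\end{lemma}
\begin{proof}
By linearity and the triangle inequality, we may assume that $V$ is a Clifford. Let $g=V_P$, which we may assume is nonzero. Eq.~\eqref{eq:parseval} gives $\|g\|_\infty\le1$. Since $\widehat g(a)=\tau((Z^a\otimes P)V)$, Fact~\ref{fact:flat} shows that $|\widehat g|$ is constant on an affine subspace $\mathcal W\subseteq\mathbb F_2^{wk}$ and zero elsewhere. Let $t=\dim\mathcal W$. As $\sum_a|\widehat g(a)|^2\le1$, we have $|\widehat g(a)|\le2^{-t/2}$ for all $a$.

Suppose first that $t\le2d$. Let $h$ consist of the terms of $Tg$ of degree at most $d$. Then
\[
\|Tg-h\|_\infty\le4^{-d}\sum_a|\widehat g(a)|\le4^{-d}2^{t/2}\le2^{-d}.
\]

Suppose now that $t>2d$. We show that $h=0$ works. Choose $t$ bit positions whose values determine an element of $\mathcal W$, and let $t_i\le w$ be the number of them in register $i$. For $S\subseteq[k]$ put $t(S)=\sum_{i\in S}t_i$. The function $E_Sg$ keeps only those $a\in\mathcal W$ that vanish on the registers in $S$, and there are at most $2^{t-t(S)}$ of them. Hence
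\[
\|E_Sg\|_\infty\le\min\{1,2^{t/2-t(S)}\}\le2^{(t/2-t(S))/w}=\prod_{i=1}^kY_i^{t_i/w},
\]
where $Y_i=1/\sqrt2$ if $i\in S$ and $Y_i=\sqrt2$ otherwise. For the random set $S$ that defines $T$, the $Y_i$ are independent with mean $5/(4\sqrt2)<2^{-1/6}$. Since $t_i/w\le1$, Jensen's inequality gives
\[
\|Tg\|_\infty\le\prod_{i=1}^k(\E Y_i)^{t_i/w}\le2^{-t/(6w)}\le2^{-d/(3w)}.\qedhere
\]
\end{proof}

\subsection{The construction}
Let $k\ge2$ and $q=2^w\ge k^2$. Take a work register of $q/2$ qubits. Let $\{\gamma_b\}_{b\in\Sigma}$ be the $q$ Jordan--Wigner strings $Z\cdots ZXI\cdots I$ and $Z\cdots ZYI\cdots I$ on it, which anticommute pairwise. For $x\in\Sigma^k$ let $m_b(x)=|\{i:x_i=b\}|$. Define
\begin{equation}\label{eq:U}
U_{k,q}:=\sum_{x\in\Sigma^k}\proj x\otimes\sum_{b\in\Sigma}\sqrt{\frac{m_b(x)}k}\;\gamma_b.
\end{equation}
This operator is Hermitian and traceless. Each block squares to $\sum_b(m_b(x)/k)I=I$, so $U_{k,q}$ is unitary.

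For $S\subseteq[k]$, let $\Pi_{b,S}$ be the projector onto the strings with $x_i=b$ for all $i\in S$. The operator $\Pi_{b,S}\otimes\gamma_b$ has Clifford extent at most $1$, and its Choi vector is $q^{-|S|/2}$ times a stabilizer state.

\begin{claim}\label{claim:stab}
There are real numbers $\Delta_1,\dots,\Delta_k\in[-1,1]$ such that
\begin{equation}\label{eq:expansion}
U_{k,q}=\frac1{\sqrt k}\sum_{b\in\Sigma}\ \sum_{\emptyset\ne S\subseteq[k]}\Delta_{|S|}\;\Pi_{b,S}\otimes\gamma_b.
\end{equation}
Consequently, $\xS(\sket{U_{k,q}})\le2\sqrt{kq}$.
\end{claim}
\begin{proof}
For $m\ge0$ we have $\sqrt m=\int_0^\infty(1-e^{-sm})\,d\nu(s)$, where $d\nu(s)=s^{-3/2}ds/(2\sqrt\pi)$. Also
\[
e^{-sm_b(x)}=\prod_{i=1}^k\big(1-(1-e^{-s})\mathbf 1[x_i=b]\big).
\]
Expanding the product gives Eq.~\eqref{eq:expansion} with $\Delta_j=(-1)^{j+1}\int(1-e^{-s})^j\,d\nu(s)$. These numbers satisfy $|\Delta_j|\le\int(1-e^{-s})\,d\nu(s)=1$. Therefore
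\[
\xS(\sket{U_{k,q}})\le\frac q{\sqrt k}\Big((1+q^{-1/2})^k-1\Big)\le\frac q{\sqrt k}\big(e^{k/\sqrt q}-1\big)\le2\sqrt{kq},
\]
where the last step uses $k/\sqrt q\le1$.
\end{proof}

In the analysis it is convenient to compare $U_{k,q}$ with the operator
\[
A_{k,q}:=\sum_{x\in\Sigma^k}\proj x\otimes\frac1{\sqrt k}\sum_{i=1}^k\gamma_{x_i}
=\frac1{\sqrt k}\sum_{b\in\Sigma}\sum_{i=1}^k\Pi_{b,\{i\}}\otimes\gamma_b.
\]

\begin{claim}\label{claim:A}
We have $\xC(A_{k,q})\le q\sqrt k$, $\opn{A_{k,q}}=\sqrt k$ and $\fro{U_{k,q}-A_{k,q}}\le\sqrt{k/q}$.
\end{claim}
\begin{proof}
The first bound is the triangle inequality. The block indexed by $x$ has norm $(\sum_bm_b(x)^2/k)^{1/2}$, whose maximum is $\sqrt k$. Finally, $(m-\sqrt m)^2\le m(m-1)$ for integers $m\ge0$, so
\[
\fro{U_{k,q}-A_{k,q}}^2=\frac1k\sum_b\E\big(m_b-\sqrt{m_b}\big)^2\le\frac qk\cdot\frac{k(k-1)}{q^2}\le\frac kq.\qedhere
\]
\end{proof}

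\subsection{Analysis}
For a vector-valued function $h$ on $\Sigma^k$ and $b\in\Sigma$, define
\[
G_h(b):=\sum_{i=1}^k\big(\E[h(x)\mid x_i=b]-\E h\big),\qquad\Gamma(h):=\big(\E_b\|G_h(b)\|^2\big)^{1/2}.
\]
The quantity $\Gamma$ is a seminorm. Each of the $k$ summands of $G_h$ has $L^2$ norm at most $\|h\|_\infty$, and $G_h$ depends only on the Fourier coefficients of $h$ with $|a|=1$. Hence
\begin{equation}\label{eq:gamma}
\Gamma(h)\le k\|h\|_\infty,\qquad\Gamma(Th)=\Gamma(h)/4.
\end{equation}
For functions of low degree, the factor $k$ can be replaced by a power of the degree.

\begin{lemma}\label{lem:collision}
If $h:\Sigma^k\to\mathbb C^M$ has degree at most $d$, then $\Gamma(h)\le11\,d^{3/2}\|h\|_\infty$.
\end{lemma}
\begin{proof}
Normalize so that $\|h\|_\infty=1$. For a distribution $\mu$ on $\Sigma$, write $\widetilde\mu(\alpha)=\E_{b\sim\mu}(-1)^{\alpha\cdot b}$ and
\[
\Phi(\mu):=\E_{x\sim\mu^{\otimes k}}h(x)-\E h=\sum_{1\le|a|\le d}\widehat h(a)\prod_{i:\,a_i\ne0}\widetilde\mu(a_i).
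\]
Then $\|\Phi(\mu)\|\le2$ for every $\mu$. Let $\mu_r$ be the empirical distribution of $r$ independent uniform symbols $y_1,\dots,y_r$, and put $z=1/r$. For nonzero $\alpha_1,\dots,\alpha_\ell\in\Sigma$,
\begin{equation}\label{eq:moment}
\E\prod_{j=1}^\ell\widetilde\mu_r(\alpha_j)
=z^\ell\sum_{s\in[r]^\ell}\E\prod_{j=1}^\ell(-1)^{\alpha_j\cdot y_{s_j}}
=\sum_\pi z^{\ell-|\pi|}\prod_{i=1}^{|\pi|-1}(1-iz).
\end{equation}
Here $\pi$ ranges over the partitions of $[\ell]$ in which the $\alpha_j$ sum to zero on every part. To get the second equality, we grouped the tuples $s$ by their pattern of equal entries. A pattern $\pi$ arises from $r(r-1)\cdots(r-|\pi|+1)$ tuples.

No such partition has a singleton, so $|\pi|\le\ell/2$. For $\ell\ge2$, Eq.~\eqref{eq:moment} is therefore a polynomial in $z$ of degree less than $\ell$ with no constant term. Its linear coefficient is $1$ if $\ell=2$ and $\alpha_1=\alpha_2$, and is $0$ otherwise.

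Expanding $\|\Phi(\mu_r)\|^2$ produces moments with $\ell=|a|+|a'|\in[2,2d]$. Thus $\E\|\Phi(\mu_r)\|^2=p(1/r)$ for all positive integers $r$, where $p$ is a polynomial of degree at most $2d$ with $p(0)=0$. Let $\alpha e_i$ be the string with $\alpha$ in position $i$ and zeros elsewhere. Then
\[
p'(0)=\sum_{\alpha\ne0}\Big\|\sum_{i=1}^k\widehat h(\alpha e_i)\Big\|^2=\Gamma(h)^2,
\]
by Parseval's identity applied to $G_h(b)=\sum_{\alpha\ne0}\sum_i\widehat h(\alpha e_i)(-1)^{\alpha\cdot b}$. Since $0\le p(1/r)\le4$, Fact~\ref{fact:zhandry} gives $\Gamma(h)^2\le4\pi^2(2d)^3/3\le121d^3$.
\end{proof}

We now bound the overlap for a general alphabet size, which Corollary~\ref{cor:round} will need.

\begin{theorem}\label{thm:general}
Let $k\ge2$, $q=2^w\ge k^2$ and $K\ge1$, and put $d=\lceil3w\log(qK)\rceil$. Every contraction $V$ with $\xC(V)\le K$ satisfies
\[
|\sip{U_{k,q}}V|\le94\,d^{3/2}/\sqrt k.
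\]
\end{theorem}
\begin{proof}
Define $v:\Sigma^k\to\mathbb C^\Sigma$ by $v_b(x)=V_{\gamma_b}(x)$. By Eq.~\eqref{eq:parseval}, $\|v\|_\infty\le1$. We have
\[
\sqrt k\,\sip{A_{k,q}}V=\sum_{i=1}^k\E_x\,v_{x_i}(x)=\E_b\big[G_v(b)_b\big]+k\,\E_b\big[(\E v)_b\big].
\]
The first term has modulus at most $\Gamma(v)$. By Cauchy--Schwarz, the second has modulus at most $k/\sqrt q\le1$. Claim~\ref{claim:A} gives $|\sip{U_{k,q}-A_{k,q}}V|\le\sqrt{k/q}\le1/\sqrt k$, and so
\begin{equation}\label{eq:reduce}
|\sip{U_{k,q}}V|\le\frac{\Gamma(v)+2}{\sqrt k}.
\end{equation}

Apply Lemma~\ref{lem:degree} to each of the $q$ coordinates of $v$. By the choice of $d$, the error in each coordinate is at most $1/q$. We obtain $h:\Sigma^k\to\mathbb C^\Sigma$ of degree at most $d$ with $\|Tv-h\|_\infty\le1/\sqrt q$, and hence $\|h\|_\infty\le2$. Eq.~\eqref{eq:gamma} and Lemma~\ref{lem:collision} give
\[
\Gamma(v)=4\,\Gamma(Tv)\le4\big(\Gamma(h)+k/\sqrt q\big)\le88\,d^{3/2}+4.
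\]
Substituting this into Eq.~\eqref{eq:reduce} proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $U=U_{k,k^2}$, so that $w=2\log k$. Claim~\ref{claim:stab} bounds its stabilizer extent. Theorem~\ref{thm:general}, with $d=O(\log k\cdot\log(kK))$, bounds the overlap. If $\fro{U-V}\le\delta$ for a fixed $\delta<1$, then Eq.~\eqref{eq:overlap} forces $\log k\cdot\log(kK)=\Omega(k^{1/3})$. Thus $\log K=\Omega(k^{1/3}/\log k)=\Omega(\xi^{2/9}/\log\xi)$ for large $k$.
\end{proof}

For comparison, the unitary $\sum_b\Pi_{b,\{1\}}\otimes\gamma_b$ has Clifford extent at most $k^2$, and its overlap with $U$ is $\E\sqrt{m_{x_1}(x)/k}\ge1/\sqrt k$.

\section{The cost of conversion}\label{sec:rate}
This section proves Theorem~\ref{thm:rate}, beginning with the lower bound.

\subsection{A layer of multi-controlled gates}
\begin{proof}[Proof of Theorem~\ref{thm:rate}$(ii)$]
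Let $k=\lfloor1/(32\delta^2)\rfloor$, choose $q=2^w$ with $4k^2\le q<8k^2$, and let
\[
U=\big(I-2\proj{0^w}\big)^{\otimes k}.
\]
The Choi state of one factor is $\ket{\EPR_w}-2q^{-1/2}\ket{0^{2w}}$, so $\xS(\sket U)\le(1+1/k)^k\le3$.

Let $V$ be a contraction with $\fro{U-V}\le\delta$, and let $K=\max\{1,\xC(V)\}$. The diagonals $u(x)=\bra xU\ket x$ and $v(x)=\bra xV\ket x$ satisfy $\E|u-v|^2\le\delta^2$ and $\|v\|_\infty\le1$. We test them against
\[
\varphi(x):=\sum_{|a|=1}(-1)^{a\cdot x}=\sum_{i=1}^k\big(q\,\mathbf 1[x_i=0]-1\big).
\]
This function satisfies $\E\varphi^2\le kq$ and $\E|\varphi|\le2k$. By independence of the symbols,
\[
|\E[u\varphi]|=2k(1-1/q)(1-2/q)^{k-1}\ge2k(1-2k/q)\ge k.
\]
Hence $|\E[v\varphi]|\ge k-\delta\sqrt{kq}\ge k/2$. Since $\varphi$ has only terms with $|a|=1$, we get $|\E[(Tv)\varphi]|\ge k/8$.

Apply Lemma~\ref{lem:degree} with an empty work register and $d=\lceil3w\log(32K)\rceil$. It gives $h$ of degree at most $d$ with $\|Tv-h\|_\infty\le1/32$. Then $\|h\|_\infty\le2$ and $|\E[h\varphi]|\ge k/16$.

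Consider the polynomial $f(z)=\sum_a\widehat h(a)z^{|a|}$, which has degree at most $d$ and $f'(0)=\E[h\varphi]$. For $z\in[0,1]$, the value $f(z)$ is the mean of $h$ when each symbol is independently set to $0$ with probability $z$ and is uniform otherwise. So $|f|\le2$ on $[0,1]$, and Fact~\ref{fact:markov} gives $k/16\le4d^2$. For small $\delta$ we conclude that
\[
\log K\ge\frac{\sqrt k/8-1}{3w}-5=\Omega\!\left(\frac1{\delta\log(1/\delta)}\right).\qedhere
\]
\end{proof}

\subsection{A dimension-free upper bound}
Let $N=2^n$. The errors in our construction have a part of low rank and a part of small norm, and we track these separately.

\begin{definition}
An operator is \emph{$(\rho,\eps)$-small} if at most $\rho N$ of its singular values exceed $\eps$. Equivalently, it is the sum of an operator of rank at most $\rho N$ and an operator of norm at most $\eps$.
\end{definition}

Both parameters add under sums. Multiplying on either side by an operator of norm at most $M$ replaces $\eps$ by $M\eps$. If $\tau|X|\le\rho M$, then $X$ is $(\rho,M)$-small.

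\begin{lemma}[Filtering]\label{lem:filter}
Let $L\ge4$, $K\ge2$ and $0<\eps\le1/L$. Suppose that $Z\succeq0$ is $(\rho,1)$-small, with $\opn Z\le L$ and $\xC(Z)\le K$. Then there is a Hermitian contraction $F$ such that $F-I$ is $(\rho,\eps)$-small, $\opn{Z^{1/2}F}\le2$, and
\[
\log\xC(F)\le O\big(\sqrt L\,\log(1/\eps)\log K\big).
\]
\end{lemma}
\begin{proof}
Take $\sigma$ from Fact~\ref{fact:sign} with $\kappa=1/(2\sqrt L)$, and let $p(y)=\frac12(\sigma(3\kappa+y)+\sigma(3\kappa-y))$. This is an even polynomial of degree $D=O(\sqrt L\log(1/\eps))$. It satisfies $|p|\le1$ on $[-1,1]$, $p\ge1-\eps$ on $[0,2\kappa]$, and $|p|\le\eps$ on $[4\kappa,1]$.

Set $F=p(\sqrt{Z/L})$. On eigenvalues of $Z$ that are at most $1$, the operator $F$ is within $\eps$ of the identity. On eigenvalues above $4$, it has modulus at most $\eps$, so $\opn{Z^{1/2}F}\le\max\{2,\eps\sqrt L\}=2$. Since $p$ is even, $F$ is a polynomial in $Z/L$ whose coefficients have absolute sum $2^{O(D)}$. Hence $\xC(F)\le2^{O(D)}K^D$.
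\end{proof}

\paragraph{Parameters.} Let $U$, $\xi$ and $\delta$ be as in Theorem~\ref{thm:rate}$(i)$. By Fact~\ref{fact:normal},
\[
U=\sum_ic_i\lambda_iC_i\Pi_i,\qquad c_i\ge0,\qquad\sum_ic_i\le\xi,\qquad\tau(\Pi_i)=\lambda_i^{-2}.
\]
Fix an integer $J\ge1$, and set
\[
\eta=\frac{\delta^2}{2^{J+14}},\qquad M_0=\frac\xi{\sqrt\eta},\qquad R=M_0^{1/J},\qquad\eps=\frac\eta{16JM_0^2},\qquad\beta=\log\frac1\eps.
\]
For $0\le j\le J$, let $M_j=M_0R^{-j}$ and $\theta_j=R^j/\sqrt\eta$. Note that $M_J=1$. Let $U_j$ be the sum of the terms of $U$ with $\lambda_i\le\theta_j$. The $i$-th term has normalized trace norm $c_i/\lambda_i$, so
\begin{equation}\label{eq:tail}
\tau|U-U_j|\le\xi/\theta_j=\eta M_j.
\end{equation}

\begin{claim}\label{claim:induction}
Let $\rho_j=5(2^j-1)\eta$. There is an absolute constant $c_0\ge1$ such that for every $0\le j\le J$, some operator $V_j$ satisfies:
\begin{enumerate}[$(a)$]
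\item $\opn{V_j}\le6M_j$;
\item $V_j-U_j$ is $(\rho_j,\,j\eta/J)$-small;
\item $\log\xC(V_j)\le D_j:=(c_0\beta)^jR^{j+1}\beta^2$.
\end{enumerate}
\end{claim}
\begin{proof}
For $j=0$ take $V_0=U_0$, which has $\opn{U_0}\le\xC(U_0)\le\xi\theta_0=M_0$. Now suppose that $V_j$ is given and $j<J$.

\emph{Adding a batch.} Let $\mathcal I=\{i:\theta_j<\lambda_i\le\theta_{j+1}\}$, and put
\[
B=\sum_{i\in\mathcal I}c_i\lambda_iC_i\Pi_i=U_{j+1}-U_j,\qquad
Z=\sum_{i\in\mathcal I}c_i\lambda_i\Pi_i,\qquad
Z'=\sum_{i\in\mathcal I}c_i\lambda_iC_i\Pi_iC_i^\dagger.
\]
All three operators have Clifford extent, and hence norm, at most $\xi\theta_{j+1}=R^{2j+1}M_j\le M_0^2$. Also $\tau(Z)=\tau(Z')\le\eta M_j$, so $Z/M_j$ and $Z'/M_j$ are $(\eta,1)$-small. Apply Lemma~\ref{lem:filter} to them with $L=4R^{2j+2}\le1/\eps$ and $K=M_0^2$. The resulting filters $F$ and $F'$ have logarithmic extent $O(R^{j+1}\beta^2)$.

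For any vectors $\phi$ and $\psi$, Cauchy--Schwarz gives
\[
|\bra\phi B\ket\psi|\le\sum_{i\in\mathcal I}c_i\lambda_i\,\|\Pi_iC_i^\dagger\phi\|\,\|\Pi_i\psi\|\le\|Z'^{1/2}\phi\|\,\|Z^{1/2}\psi\|.
\]
It follows that $\opn{F'BF}\le4M_j$. Moreover, $F'BF-B=(F'-I)BF+B(F-I)$ is $(2\eta,2\eps M_0^2)$-small. So the operator $X=V_j+F'BF$ has $\opn X\le10M_j$, and
\begin{equation}\label{eq:X}
X-U_{j+1}\ \text{ is }\ \big(\rho_j+2\eta,\ j\eta/J+2\eps M_0^2\big)\text{-small}.
\end{equation}
Since $R^{j+1}\beta^2\le D_j$, we also have $\log\xC(X)\le O(D_j)$, with a constant that does not depend on $c_0$.

\emph{Reducing the norm.} Write $X=U-(U-U_{j+1})+(X-U_{j+1})$. The first term has norm $1$. The second is $(\eta,M_{j+1})$-small by Eq.~\eqref{eq:tail}. The third is $(\rho_j+2\eta,1)$-small by Eq.~\eqref{eq:X}. As $M_{j+1}\ge1$, the operator $X$ is $(\rho_j+3\eta,3M_{j+1})$-small.

Apply Lemma~\ref{lem:filter} to $X^\dagger X/(3M_{j+1})^2$ with $L=16R^2\le1/\eps$. Call the resulting filter $F''$, and set $V_{j+1}=XF''$. Then $\opn{V_{j+1}}\le6M_{j+1}$, which is $(a)$. The difference $V_{j+1}-X$ is $(\rho_j+3\eta,10\eps M_0)$-small. Adding Eq.~\eqref{eq:X} gives $(b)$, because $2\rho_j+5\eta=\rho_{j+1}$ and $12\eps M_0^2\le\eta/J$. Finally, $\log\xC(V_{j+1})\le O(R\beta D_j)$, which gives $(c)$ for a large enough $c_0$.
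\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}$(i)$]
By Claim~\ref{claim:induction} and Eq.~\eqref{eq:tail}, we have $\opn{V_J-U}\le7$ and $V_J-U=E_1+E_2$, where $E_1$ has rank at most $\rho_JN$ and $\tau|E_2|\le2\eta$. Let $Q$ be the projector onto the kernel of $E_1$. Then $(V_J-U)Q=E_2Q$ has operator norm at most $7$ and normalized trace norm at most $2\eta$. Therefore
\[
\fro{V_J-U}^2=\fro{(V_J-U)Q}^2+\fro{(V_J-U)(I-Q)}^2\le14\eta+49\rho_J\le2^{J+8}\eta=(\delta/8)^2.
\]

It remains to turn $V_J$ into a contraction. Take a singular value decomposition $V_J=\sum_{l=1}^Ns_l\ket{f_l}\bra{e_l}$, in which $0\le s_l\le6$. Take $\sigma$ from Fact~\ref{fact:sign} with $\kappa=1/12$ and error $\eps$, and define
\[
V=\sum_{l=1}^N\sigma(s_l/6)\ket{f_l}\bra{e_l}.
\]
This is a contraction. Treating $s_l\ge1/2$ and $s_l<1/2$ separately shows that $|\sigma(s_l/6)-s_l|\le3|1-s_l|+\eps$. Since $U$ is unitary, $|1-s_l|\le\|(V_J-U)e_l\|$. Thus $\fro{V-V_J}\le3\fro{V_J-U}+\eps$, and
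\[
\fro{V-U}\le4\fro{V_J-U}+\eps\le\delta.
\]

Because $\sigma$ is odd, $V$ is a combination of the operators $V_J(V_J^\dagger V_J)^m$ with $m=O(\beta)$, and the coefficients have absolute sum $2^{O(\beta)}$. Hence
\[
\log\xC(V)\le O(\beta D_J)\le O\big((c_0\beta)^{J+3}M_0^{1+1/J}\big).
\]
Choose $J=\lceil\sqrt{\log(\xi/\delta)}\,\rceil$. Then $M_0=2^{7+J/2}\xi/\delta$ and $\beta=O(\log(\xi/\delta))$, so the right-hand side is $(\xi/\delta)^{1+o(1)}$.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Rounding a sum of Cliffords}
With a larger alphabet, the first few levels of Eq.~\eqref{eq:expansion} approximate $U_{k,q}$ very accurately. The lower bound depends on the alphabet size only through its logarithm.

\begin{proof}[Proof of Corollary~\ref{cor:round}]
Let $j=3c+3$, let $k$ be a large power of two, and put $q=k^{2j}$ and $L=k^{3j}$. Take $U=U_{k,q}$, which acts on $kw+q/2\le L$ qubits. Let $A$ be the sum of the terms of Eq.~\eqref{eq:expansion} with $|S|\le j$. There are at most $qk^j=L$ such terms, each of Clifford extent at most $1$. By the triangle inequality for the remaining terms,
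\[
\fro{U-A}\le q\sum_{l>j}\binom kl q^{-l/2}\le q\Big(\frac k{\sqrt q}\Big)^{j+1}=k^{2j+1-j^2}\le k^{-j(j-3)}=L^{-c}.
\]
Let $V$ be a contraction with $\fro{V-A}\le1/2$, and let $K=\max\{1,\xC(V)\}$. Then $\fro{V-U}\le3/4$, so $|\sip UV|\ge1/4$. Theorem~\ref{thm:general} gives $w(w+\log K)=\Omega(k^{1/3})$, where $w=2j\log k$. For large $k$, this implies $\log K\ge k^{1/4}=L^{1/(12j)}$.
\end{proof}

\subsection{Hamiltonians}
The second Hamiltonian learning algorithm of~\cite[Section~4.2]{DJJ26} relies on the stabilizer extent of $\sket{e^{-iHt}}$. This quantity can be small at all times, even though every low-extent Clifford description of $H$ is either inaccurate or greatly overstates its norm.

\begin{corollary}\label{cor:ham}
Let $k\ge2$ be a power of two. There is a traceless Hamiltonian $H$ on $O(k^2)$ qubits with $\opn H=1$ and $\xS(\sket{e^{-iHt}})\le1+2k^{3/2}$ for all real $t$, such that the following holds. For every $K\ge1$, every operator $\widehat H$ with $\fro{\widehat H-H}\le1/2$ and $\xC(\widehat H)\le K$ has
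\[
\opn{\widehat H}=\Omega\!\left(\frac{\sqrt k}{(\log k\cdot\log(kK))^{3/2}}\right).
\]
\end{corollary}
\begin{proof}
Take $H=U_{k,k^2}$. Since $H^2=I$, we have $e^{-iHt}=\cos(t)I-i\sin(t)H$, which gives the bound on the stabilizer extent. By Eq.~\eqref{eq:overlap}, $|\sip H{\widehat H}|\ge1/2$, and so $\opn{\widehat H}\ge1/2$. The contraction $\widehat H/\opn{\widehat H}$ has Clifford extent at most $2K$ and overlap at least $1/(2\opn{\widehat H})$ with $H$. Now apply Theorem~\ref{thm:main}.
\end{proof}

For $k\ge4$ and $K=k^{5/2}$, the operator $A_{k,k^2}$ shows that this bound is tight up to logarithmic factors.

\subsection{Channels with ancillas}
One might hope to approximate $U$ more cheaply by running a unitary on a larger system and discarding the extra qubits. The bound of Theorem~\ref{thm:main} holds in that model too.

\begin{corollary}\label{cor:ancilla}
Let $U$ be the unitary of Theorem~\ref{thm:main}. Let $W$ be a unitary with $\xC(W)\le K$ that acts on the same qubits and on any number $m$ of ancillas. Then the Choi state of the channel $\rho\mapsto\Tr_{\mathrm{anc}}[W(\rho\otimes\proj{0^m})W^\dagger]$ has fidelity $O((\log k\cdot\log(kK))^3/k)$ with $\sket U$.
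\end{corollary}
\begin{proof}
Apply $W$ to the first half of $\ket{\EPR_n}$ together with $\ket{0^m}$, and take the partial inner product with $\sket U$. This leaves a vector $\ket\phi$ on the ancillas, and the fidelity in question is $\|\phi\|^2$. We may assume that $\|\phi\|^2\ge1/k$.

A partial inner product of stabilizer states is a stabilizer state times a scalar of modulus at most $1$. Hence $\xS(\ket\phi)\le2k^{3/2}K$. For the same reason, if $\ket s$ is a stabilizer state and $C$ is a Clifford, the Choi vector of $(I\otimes\bra s)C(I\otimes\ket{0^m})$ is a multiple of a stabilizer state. This operator is a contraction, so by Fact~\ref{fact:normal} it equals $\alpha C'\Pi$ with $|\alpha|\le1$, and its Clifford extent is at most $1$.

It follows that the contraction $V=(I\otimes\bra\phi)W(I\otimes\ket{0^m})/\|\phi\|$ has $\xC(V)\le2k^2K^2$. Since $\sip UV=\|\phi\|$, Theorem~\ref{thm:main} gives the result.
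\end{proof}

\begin{thebibliography}{ADGG26}

\bibitem[AD26]{AD26}
S.~Arunachalam and A.~Dutt. Tomography of quantum states with bounded extent. arXiv:2606.07425, 2026.

\bibitem[ADGG26]{ADGG26}
S.~Arunachalam, A.~Dutt, S.~Grewal, and A.~Gupte. Marton's conjecture in polynomial time. arXiv:2609.20771, 2026.

\bibitem[AMRR11]{AMRR11}
A.~Ambainis, L.~Magnin, M.~Roetteler, and J.~Roland. Symmetry-assisted adversaries for quantum state generation. In \emph{IEEE Conference on Computational Complexity}, 2011.

\bibitem[AS04]{AS04}
S.~Aaronson and Y.~Shi. Quantum lower bounds for the collision and the element distinctness problems. \emph{Journal of the ACM}, 51(4):595--605, 2004.

\bibitem[BBC$^+$19]{BBC19}
S.~Bravyi, D.~Browne, P.~Calpin, E.~Campbell, D.~Gosset, and M.~Howard. Simulation of quantum circuits by low-rank stabilizer decompositions. \emph{Quantum}, 3:181, 2019.

\bibitem[DD03]{DD03}
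J.~Dehaene and B.~De~Moor. Clifford group, stabilizer states, and linear and quadratic operations over GF(2). \emph{Physical Review A}, 68:042318, 2003.

\bibitem[DJJ$^+$26]{DJJ26}
A.~Dutt, D.~Jacobs, J.~Jeang, S.~Mehraban, and V.~Podolskii. Learning Clifford-structured quantum unitaries and Hamiltonians. arXiv:2608.09912, 2026.

\bibitem[FCY$^+$04]{FCY04}
D.~Fattal, T.~S. Cubitt, Y.~Yamamoto, S.~Bravyi, and I.~L. Chuang. Entanglement in the stabilizer formalism. arXiv:quant-ph/0406168, 2004.

\bibitem[GSLW19]{GSLW19}
A.~Gily\'en, Y.~Su, G.~H. Low, and N.~Wiebe. Quantum singular value transformation and beyond: exponential improvements for quantum matrix arithmetics. In \emph{STOC}, 2019. Full version: arXiv:1806.01838.

\bibitem[HBD$^+$26]{HBD26}
M.~Hinsche, Z.~Bao, P.~van Dordrecht, J.~Eisert, J.~Bri\"et, and J.~Helsen. Clifford testing: algorithms and lower bounds. In \emph{STOC}, 2026.

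\bibitem[KP97]{KP97}
M.~Krause and P.~Pudl\'ak. On the computational power of depth-2 circuits with threshold and modulo gates. \emph{Theoretical Computer Science}, 174:137--156, 1997.

\bibitem[Low19]{Low19}
G.~H. Low. Hamiltonian simulation with nearly optimal dependence on spectral norm. In \emph{STOC}, 2019.

\bibitem[NS94]{NS94}
N.~Nisan and M.~Szegedy. On the degree of Boolean functions as real polynomials. \emph{Computational Complexity}, 4:301--313, 1994.

\bibitem[PSV22]{PSV22}
S.~Peleg, A.~Shpilka, and B.~L. Volk. Lower bounds on stabilizer rank. \emph{Quantum}, 6:652, 2022.

\bibitem[She11]{She11}
A.~A. Sherstov. The pattern matrix method. \emph{SIAM Journal on Computing}, 40(6):1969--2000, 2011.

\bibitem[SL26]{SL26}
P.~Sinha and B.~Lovitz. Improved bounds on stabilizer extent and Clifford rank. arXiv:2610.06819, 2026.

\bibitem[Tsi87]{Tsi87}
B.~S. Tsirelson. Quantum analogues of the Bell inequalities. The case of two spatially separated domains. \emph{Journal of Soviet Mathematics}, 36:557--570, 1987.

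\bibitem[Zha12]{Zha12}
M.~Zhandry. How to construct quantum random functions. In \emph{FOCS}, 2012.

\bibitem[Zha15]{Zha15}
M.~Zhandry. A note on the quantum collision and set equality problems. \emph{Quantum Information and Computation}, 15, 2015. arXiv:1312.1027.

\end{thebibliography}
\end{document}
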